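# The Exponential Price of Symmetry in Sparse Approximate Inversion of Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers how sparse a matrix $\Omega$ can be if all entries of $\Sigma_0\Omega-I$ are at most $\eta$ in magnitude. The covariance matrix $\Sigma_0$ has arbitrary dimension, and its eigenvalues lie in a fixed interval $[1/\nu,\nu]$ with $\nu>1$. Regression always gives a solution with matrix $\ell_1$ norm $O(1/\eta)$. We construct, for small $\eta$, covariance matrices for which every *symmetric* solution has $\ell_1$ norm and degree at least $\exp(c/\eta)$. Conversely, a positive definite solution with $\ell_1$ norm and degree at most $\exp(C\eta^{-1}\log(1/\eta))$ always exists. When residual and norm are averaged over columns, the exact order of the exponent is $1/\eta$. If $\Sigma_0$ is known only up to an entrywise error $\delta$, the best residual that can be guaranteed in all dimensions is of order $\delta^{1/2}$. For symmetric matrices, sparse or not, it is $1/\log(1/\delta)$, up to a factor $\log\log(1/\delta)$.

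**Keywords:** approximate inverse, inverse covariance matrix, linear programming, lower bound, Riccati equation, sparsity, symmetrization

## 1. Introduction

A basic task in multivariate analysis is to invert a covariance matrix that is known only through data. Let $X$ be a $p$-dimensional random vector with covariance matrix $\Sigma_0$, let $\Omega_0=\Sigma_0^{-1}$, and let $S$ be the sample covariance matrix of $n$ independent copies of $X$. When $p$ is large, a common approach has two steps: estimate each column of $\Omega_0$ by sparse regression, and then make the result symmetric.

Yuan (2010) uses the Dantzig selector for the first step and a projection in the matrix $\ell_1$ norm for the second. Sun and Zhang (2013) combine the same projection with the scaled Lasso. The CLIME estimate of Cai, Liu and Luo (2011) is symmetrized entry by entry. In all these analyses the second step is harmless. Yuan's projection at most doubles the $\ell_1$ error, and restricting to symmetric estimates changes minimax risks in operator norms by at most a constant factor (Cai, Liu and Zhou, 2016).

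The theory of Yuan (2010) also involves another measure of accuracy. Its oracle inequality compares the estimate with the members of

$$O(\nu,\eta,\tau)=\big\{\Omega\succ0:\ \nu^{-1}\le\lambda_{\min}(\Omega)\le\lambda_{\max}(\Omega)\le\nu,\ \ \|\Sigma_0\Omega-I\|_{\max}\le\eta,\ \ \|\Omega\|_{\ell_1}\le\tau\big\}.$$

We call $\|\Sigma_0\Omega-I\|_{\max}$ the *residual* of $\Omega$. Its sample version is the constraint of CLIME, and it controls the bias of the de-biased Lasso (Javanmard and Montanari, 2014; van de Geer et al., 2014). Unlike an operator norm error, the residual can be made small by sparse regression even if $\Omega_0$ is not sparse at all. One may therefore hope to improve the two-step method so that it returns a sparse symmetric matrix with a comparable residual for every well conditioned $\Sigma_0$.

In this paper we show that no such improvement exists, and we determine nearly exactly what is possible. We construct covariance matrices, with condition number as close to one as desired, on which symmetry raises the $\ell_1$ norm needed for residual $\eta$ from $O(1/\eta)$ to $\exp(c/\eta)$. The obstruction is present at the population level, so it affects every method of symmetrization. We then show that the exponent is optimal up to a logarithmic factor. Every well conditioned $\Sigma_0$, in every dimension, has a nonempty oracle set with $\tau=\exp(C\eta^{-1}\log(1/\eta))$ and eigenvalue bound $O(1/\eta)$.

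The earlier guarantees that we know of need more than a bounded spectrum. The analysis of CLIME bounds the residual by a multiple of $\|\Omega_0\|_{\ell_1}\|S-\Sigma_0\|_{\max}$, and $\|\Omega_0\|_{\ell_1}$ can be of order $\sqrt p$. Polynomial approximation gives sparse symmetric approximate inverses when $\Sigma_0$ itself is sparse (Demko, Moss and Smith, 1984). The optimality conditions of the D-trace loss of Zhang and Zou (2014) involve only the symmetric part of $S\Omega-I$. The asymmetry of columnwise approximate inverses is also familiar in preconditioning (Grote and Huckle, 1997). We are not aware of an earlier superpolynomial lower bound, or of any dimension-free upper bound, for the present problem.

Section 2 sets up the problem and describes the construction. Section 3 states the results, and Section 4 discusses their limits. Proofs are collected in Section 5.

## 2. Methodology

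We write $\|A\|_{\ell_1}$ and $\|A\|_{\ell_\infty}$ for the largest absolute column and row sums, $\|A\|_{\ell_2}$ for the spectral norm, $\|A\|_{\max}=\max_{i,j}|A_{ij}|$ and $|A|_1=\sum_{i,j}|A_{ij}|$. For symmetric $A$, $\deg(A)$ is the largest number of nonzero entries in a column. Let $\mathcal C_p(\nu)$ be the set of symmetric $p\times p$ matrices with eigenvalues in $[1/\nu,\nu]$, and let $\mathcal C(\nu)=\bigcup_p\mathcal C_p(\nu)$. Throughout, $\nu>1$ is fixed, and $c,C$ are positive constants that depend only on $\nu$.

### 2.1 Regression and Approximate Inverses

Call $M$ an *$\eta$-inverse* of $\Sigma_0$ if $\|\Sigma_0M-I\|_{\max}\le\eta$. Since $(\Sigma_0M)_{ij}=\mathrm{Cov}(X_i,X'M_{\cdot j})$, the $j$th column then approximately solves the rescaled normal equations for regressing $X_j$ on the other variables. If $M$ is also symmetric and positive definite, the $p$ regressions are the conditional means of a single Gaussian graphical model.

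Without symmetry, sparse solutions follow from the standard optimality conditions of the Lasso.

**Proposition 1** *For every $\Sigma_0\in\mathcal C(\nu)$ and $\eta>0$ there is an $\eta$-inverse $M$ with $\|M\|_{\ell_1}\le\nu/(4\eta)$ and at most $\nu^2/\eta^2$ nonzero entries in each column.*

### 2.2 Estimation With and Without Symmetry

Given $S$ and $\delta>0$, consider the linear program

$$\min_M\ \|SM-I\|_{\max}+\delta\|M\|_{\ell_1}.\tag{1}$$

Let $\hat M$ be a minimizer over all matrices and $\hat M^{\rm s}$ a minimizer over symmetric matrices. If $\|S-\Sigma_0\|_{\max}\le\delta$, then $\|(S-\Sigma_0)M\|_{\max}\le\delta\|M\|_{\ell_1}$ for every $M$. Hence

$$\|\Sigma_0\hat M-I\|_{\max}\le\inf_M\big(\|\Sigma_0M-I\|_{\max}+2\delta\|M\|_{\ell_1}\big).\tag{2}$$

The same holds for $\hat M^{\rm s}$, with the infimum taken over symmetric $M$.

### 2.3 A Chain of Rotations

Fix an integer $T\ge1$ and put $N=2^T$ and $a=\min\{1/12,\,(1-1/\nu)/3\}$. Let $R$ be the planar rotation by $\pi/8$, and let

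$$Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad G=RZR'=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$

For $s=0,\dots,T$ define the $N\times N$ orthogonal matrices

$$Q_s=R^{\otimes s}\otimes I_2^{\otimes(T-s)},\qquad H_s=Q_sZ^{\otimes T}Q_s'=G^{\otimes s}\otimes Z^{\otimes(T-s)}.$$

The matrix $H_0$ is diagonal with trace zero, whereas every entry of $H_T$ has magnitude $N^{-1/2}$.

Arrange $(T+1)N$ variables in *levels* $0,\dots,T$ of size $N$. Let $L=\sum_{s<T}e_{s+1}e_s'$ be the shift on levels, $B=a(I+L+L')$ and $Q=\mathrm{diag}(Q_0,\dots,Q_T)$. Our example is

$$\Sigma_0=Q\,(I+B\otimes H_0)\,Q'.\tag{3}$$

Its eigenvalues lie in $[1-3a,1+3a]\subset[1/\nu,\nu]$. For larger $p$ we append an identity block. The device of conjugating a path by the partial products of a circuit comes from the Feynman–Kitaev clock construction (see Kitaev, Shen and Vyalyi, 2002).

The entries of $\Sigma_0-I$ shrink geometrically along the chain. An unrestricted $\eta$-inverse can therefore follow $\Omega_0$ on the first few levels and switch abruptly to the identity. For a symmetric $\eta$-inverse, we shall see that the correlation of the first diagonal block with $H_0$ must reappear, up to an error $O(T\eta)$, as a correlation of the last diagonal block with $H_T$. This forces the last block to have a large $\ell_1$ norm.

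## 3. Theory

### 3.1 Lower Bound

Our main result is the following.

**Theorem 2** *Let $T\ge1$ and $p\ge(T+1)2^T$, and let $\Sigma_0\in\mathcal C_p(\nu)$ be the matrix of Section 2.3.*

*(i) Every symmetric $\Omega$ with $\|\Sigma_0\Omega-I\|_{\max}\le a^2/(6(T+1))$ satisfies*

$$\|\Omega\|_{\ell_1}\ge\frac a2\,2^{T/2},\qquad \deg(\Omega)\ge\frac a{4\nu}\,2^{T/2}.$$

*(ii) For every $0<\eta<1$ there is an $\eta$-inverse $M$ with $\|M\|_{\ell_1}\le4/\eta$ and $\|M\|_{\ell_\infty}\le4/\eta$.*

Take $T$ as large as $p$ allows. At accuracy $c/\log p$, a symmetric approximate inverse must have $\ell_1$ norm of order at least $(p/\log p)^{1/2}$. This is almost the bound $\nu\sqrt p$ satisfied by the exact inverse. Without symmetry, norm $O(\log p)$ suffices.

Part (i) assumes nothing about the eigenvalues of $\Omega$. Part (ii) shows that small row sums and small column sums can be had together, so symmetry itself causes the gap.

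### 3.2 Existence of Oracles

It is not obvious that the cost of symmetry is bounded independently of $p$. The next theorem shows that it is.

**Theorem 3** *Let $\Sigma_0\in\mathcal C(\nu)$ and $0<\eta\le1/2$. With $\tau=\exp(C\eta^{-1}\log(1/\eta))$, the set $O(384\nu/\eta,\ \eta,\ \tau)$ contains a matrix of degree at most $\tau$.*

Thus every well conditioned covariance matrix is approximated, in the sense of the residual, by a graphical model whose degree does not depend on the dimension. Taking $T+1=\lfloor a^2/(6\eta)\rfloor$ in Theorem 2 gives a two-sided statement.

**Corollary 4** *For all $\eta$ below a threshold depending only on $\nu$,*

$$e^{c/\eta}\ \le\ \sup_{\Sigma_0\in\mathcal C(\nu)}\ \min\big\{\|\Omega\|_{\ell_1}:\ \Omega=\Omega',\ \|\Sigma_0\Omega-I\|_{\max}\le\eta\big\}\ \le\ e^{C\eta^{-1}\log(1/\eta)}.$$

*The same bounds hold with $\deg(\Omega)$ in place of $\|\Omega\|_{\ell_1}$.*

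The logarithmic gap disappears if maxima over columns are replaced by averages. Write

$$\bar\eta(\Omega)=\frac1p\sum_{j=1}^p\max_i\big|(\Sigma_0\Omega-I)_{ij}\big|.$$

**Theorem 5** *For all $\eta$ below a threshold depending only on $\nu$,*

$$e^{c/\eta}\ \le\ \sup_p\ \sup_{\Sigma_0\in\mathcal C_p(\nu)}\ \min\big\{|\Omega|_1/p:\ \Omega=\Omega',\ \bar\eta(\Omega)\le\eta\big\}\ \le\ 2^{4\nu/\eta}.$$

*The upper bound is achieved by a positive definite matrix.*

### 3.3 Consequences for Estimation

The proof of the oracle inequality in Yuan (2010) uses the data only through a bound on $\|S-\Sigma_0\|_{\max}$. We now find the limit of all such arguments. Let

$$\rho(\delta)=\sup_p\ \inf_\phi\ \sup\big\{\|\Sigma_0\phi(S)-I\|_{\max}:\ \Sigma_0\in\mathcal C_p(\nu),\ \|S-\Sigma_0\|_{\max}\le\delta\big\},$$

where $\phi$ ranges over all maps from symmetric $p\times p$ matrices to $p\times p$ matrices. Define $\rho^{\rm s}(\delta)$ in the same way, with $\phi$ required to take symmetric values. No sparsity is required of $\phi(S)$.

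**Theorem 6** *For all $\delta$ below a threshold depending only on $\nu$,*

$$c\sqrt\delta\le\rho(\delta)\le\sqrt{2\nu\delta},\qquad \frac{c}{\log(1/\delta)}\le\rho^{\rm s}(\delta)\le\frac{C\log\log(1/\delta)}{\log(1/\delta)}.$$

*The upper bounds are achieved by $\hat M$ and $\hat M^{\rm s}$.*

Now let $X$ be Gaussian with $\Sigma_0\in\mathcal C_p(\nu)$ and $\log p\le n$. There is a constant $C_0\ge2$, depending only on $\nu$, such that

$$\|S-\Sigma_0\|_{\max}\le\delta_n:=C_0(n^{-1}\log p)^{1/2}\tag{4}$$

with probability at least $1-1/p$ (see, e.g., Yuan, 2010, Lemma 12).

**Theorem 7** *Let $X$ be Gaussian and $A\ge2$. Suppose that $n^{2A+1}\le p\le e^{\sqrt n}$, with $n$ sufficiently large in terms of $\nu$ and $A$.*

*(i) With $\delta=\delta_n$, both $\hat M$ and $\hat M^{\rm s}$ have $\ell_1$ norm at most $\sqrt n$. For every $\Sigma_0\in\mathcal C_p(\nu)$, with probability at least $1-1/p$,*

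$$\|\Sigma_0\hat M-I\|_{\max}\le C\Big(\frac{\log p}n\Big)^{1/4},\qquad\|\Sigma_0\hat M^{\rm s}-I\|_{\max}\le\frac{C\log\log n}{\log n}.$$

*(ii) There is a $\Sigma_0\in\mathcal C_p(\nu)$ for which every symmetric matrix of $\ell_1$ norm at most $n^A$ has residual at least $c/(A\log n)$. With probability at least $1-1/p$, this lower bound applies to the estimate of Yuan (2010), simultaneously for all tuning parameters of size at least $n^{-1/2}$.*

In this range of dimensions, and among estimates of polynomial $\ell_1$ norm, symmetry turns a polynomial rate of convergence into a logarithmic one.

## 4. Discussions

Symmetrization costs a constant factor in operator norms, but it can cost an exponential factor in sparsity if the residual is to be preserved. The two facts are consistent. The example (3) has $\|\Omega_0\|_{\ell_1}\to\infty$ as $T\to\infty$, so it lies outside the setting of bounded $\ell_1$ norm treated by Yuan (2010). Our results describe how far the oracle set and the two-step approach extend beyond that setting.

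Three limitations should be noted. First, the exponents in Corollary 4 differ by a factor $\log(1/\eta)$, which we have removed only for the averaged problem. Second, the eigenvalue bound in Theorem 3 is free of $p$ but grows like $1/\eta$. We do not know whether it can be held constant at the same cost in $\tau$. Third, the lower bounds cover symmetric estimates of polynomial $\ell_1$ norm, and symmetric rules whose guarantee uses only entrywise accuracy of $S$. They make no claim about dense estimates that exploit the sampling model further.

## 5. Proofs

### 5.1 Proof of Proposition 1

Let the $j$th column of $M$ be the minimizer $\beta$ of $\frac12\beta'\Sigma_0\beta-\beta_j+\eta\|\beta\|_{\ell_1}$. Then $r=e_j-\Sigma_0\beta$ satisfies $\|r\|_{\ell_\infty}\le\eta$, and $r_i=\eta\,\mathrm{sign}(\beta_i)$ on the support of $\beta$. Therefore

$$\eta\|\beta\|_{\ell_1}=\beta_j-\beta'\Sigma_0\beta\le\beta_j-\beta_j^2/\nu\le\nu/4.$$

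The equality also gives $\beta_j\ge\beta'\Sigma_0\beta\ge0$. Hence $r'\Omega_0r=(\Omega_0)_{jj}-2\beta_j+\beta'\Sigma_0\beta\le\nu$, and so $\|r\|_{\ell_2}^2\le\nu^2$. The support thus has at most $\nu^2/\eta^2$ elements. ∎

### 5.2 Proof of Theorem 2

We may assume that $p=(T+1)N$. Indeed, if an identity block is appended, the leading principal block of a symmetric $\eta$-inverse is a symmetric $\eta$-inverse of (3), and the matrix $M$ of part (ii) can be extended by the identity. Write $\Omega_{[s]}$ for the diagonal block of $\Omega$ at level $s$.

We begin with the exact inverse. By the Neumann series, block $(s,t)$ of $\Omega_0$ is

$$\sum_{k\ge0}(-1)^k(B^k)_{st}\,Q_sQ_t'\,H_t^k.\tag{5}$$

The $\ell_1$ and $\ell_\infty$ norms of $Q_sQ_t'$ are at most $2^{|s-t|/2}$. Those of $H_t^k\in\{I,H_t\}$ are at most $2^{t/2}$. The matrix $B^k$ is nonnegative, vanishes where $|s-t|>k$, and has row and column sums at most $(3a)^k$. Let $\Omega_0^{(t)}$ be the submatrix of $\Omega_0$ formed by the columns in levels $0,\dots,t$. It follows that

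$$\|\Omega_0^{(t)}\|_{\ell_1},\ \|\Omega_0^{(t)}\|_{\ell_\infty}\ \le\ 2^{t/2}\sum_{k\ge0}(3\sqrt2\,a)^k\ \le\ 2\cdot2^{t/2}.\tag{6}$$

**Lemma 8** *If $\Omega$ is symmetric and $\bar\eta(\Omega)\le a^2/(6(T+1))$, then $\mathrm{tr}(H_T\Omega_{[T]})\le-aN/2$.*

**Proof** Put $E=\Sigma_0\Omega-I$ and $\bar\eta=\bar\eta(\Omega)$. Since $H_0^2=I$ and $\mathrm{tr}H_0=0$, formula (5) gives

$$\mathrm{tr}\big(H_0(\Omega_0)_{[0]}\big)=-N\sum_{k\text{ odd}}(B^k)_{00}\le-aN.$$

We have $\Omega-\Omega_0=\Omega_0E$. By (6) with $t=0$ and the symmetry of $\Omega_0$, each row of $\Omega_0$ in level $0$ has $\ell_1$ norm at most $2$. As $H_0$ is diagonal with entries $\pm1$,

$$\mathrm{tr}(H_0\Omega_{[0]})\le-aN+2p\bar\eta.\tag{7}$$

We now carry this bound to level $T$. Consider the skew-symmetric matrix $K=Q((L-L')\otimes I)Q'$. Its nonzero blocks are $\pm Q_{s\pm1}Q_s'$, so $\|K\|_{\ell_\infty}\le2\sqrt2$. With $P_s=e_se_s'$,

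$$(L-L')B-B(L-L')=2a(LL'-L'L)=2a(P_T-P_0).$$

Therefore $K\Sigma_0-\Sigma_0K=2a(P_T\otimes H_T-P_0\otimes H_0)$.

Because $\Omega$ is symmetric, transposition gives $\mathrm{tr}(K\Sigma_0\Omega)=-\mathrm{tr}(\Sigma_0K\Omega)$. Together with $\mathrm{tr}K=0$, this yields

$$\mathrm{tr}(KE)=\tfrac12\mathrm{tr}\big((K\Sigma_0-\Sigma_0K)\Omega\big)=a\big[\mathrm{tr}(H_T\Omega_{[T]})-\mathrm{tr}(H_0\Omega_{[0]})\big].$$

On the other hand, $|\mathrm{tr}(KE)|\le\sum_j\sum_i|K_{ji}||E_{ij}|\le2\sqrt2\,p\bar\eta$. Using (7) and $2a+2\sqrt2\le3$, we conclude that

$$\mathrm{tr}(H_T\Omega_{[T]})\le-aN+\frac3a(T+1)N\bar\eta\le-\frac{aN}2.\qquad∎$$

For part (i), recall that all entries of $H_T$ have magnitude $N^{-1/2}$. Lemma 8 therefore implies

$$|\Omega_{[T]}|_1\ge aN^{3/2}/2.\tag{8}$$

So some column $\omega$ of $\Omega$ has $\|\omega\|_{\ell_1}\ge a\sqrt N/2$. Suppose it has $k$ nonzero entries. Since $\|\Sigma_0\omega\|_{\ell_\infty}\le2$,

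$$\|\omega\|_{\ell_1}^2\le k\|\omega\|_{\ell_2}^2\le k\nu\,\omega'\Sigma_0\omega\le2k\nu\|\omega\|_{\ell_1}.$$

Thus $k\ge a\sqrt N/(4\nu)$.

For part (ii), let $t_0=\lceil2\log_2(1/\eta)\rceil$. Give $M$ the columns of $\Omega_0$ in levels $t\le t_0$, and the columns of $I$ in all other levels. By (6), both norms of $M$ are at most $1+2\sqrt2/\eta\le4/\eta$.

Columns of the first kind have zero residual. For $t>t_0$, block $(s,t)$ of $\Sigma_0M-I$ vanishes unless $|s-t|\le1$, in which case it equals $aQ_sH_0Q_t'$. The matrix $Q_sH_0Q_t'$ is a tensor product of $2\times2$ orthogonal matrices, at least $t_0$ of which equal $G$. Its entries are therefore at most $2^{-t_0/2}\le\eta$ in magnitude. ∎

### 5.3 Proof of Theorem 3

Write $\langle A,B\rangle=\mathrm{tr}(A'B)$. The residual of $\Omega$ is the maximum of $\langle W,I-\Sigma_0\Omega\rangle$ over real $W$ with $|W|_1\le1$. By the minimax theorem it will suffice to treat one $W$ at a time. We do so by solving a Riccati equation and truncating a power series for its solution.

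Fix such a $W$. Let $D$ be diagonal with

$$D_j=p^{-1}+\sum_i(|W_{ij}|+|W_{ji}|),$$

so that $\mathrm{tr}D\le3$. For complex $z$, consider the equation

$$W\Theta+\Theta W'+z(D-\Theta D\Theta)=0.\tag{9}$$

A prime denotes the transpose and a star the conjugate transpose. The first lemma is the classical invariant subspace construction (Lancaster and Rodman, 1995), combined with the inertia argument of Ostrowski and Schneider (1962).

**Lemma 9** *For $\mathrm{Re}\,z>0$, equation (9) has exactly one solution $\Theta(z)$ with $\Theta+\Theta^*\succ0$. It satisfies $\Theta(z)'=\Theta(z)$, is real for real $z$, and is analytic in $z$.*

**Proof** Put

$$\mathcal H=\begin{pmatrix}W&zD\\zD&-W'\end{pmatrix},\qquad J=\begin{pmatrix}0&I\\I&0\end{pmatrix}.$$

Then $J\mathcal H+\mathcal H^*J=2(\mathrm{Re}\,z)\,\mathrm{diag}(D,D)\succ0$. So $\xi^*J\xi$ is strictly increasing along every nonzero solution of $\dot\xi=\mathcal H\xi$. In particular, $\mathcal H$ has no eigenvalue on the imaginary axis.

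Let $V_+$ and $V_-$ be its spectral subspaces for the right and left half-planes. Letting time tend to $-\infty$ and to $+\infty$ shows that $\xi^*J\xi$ is positive definite on $V_+$ and negative definite on $V_-$. Since $J$ has signature $(p,p)$, both subspaces have dimension $p$. A nonzero $(x,y)\in V_+$ has $\mathrm{Re}\,y^*x>0$, and hence $y\neq0$. Thus $V_+=\{(\Theta y,y)\}$ for a matrix $\Theta$ with $\Theta+\Theta^*\succ0$.

A subspace $\{(\Theta y,y)\}$ is invariant under $\mathcal H$ exactly when $W\Theta+zD=\Theta(zD\Theta-W')$, which is (9). This proves existence. Any solution with $\Theta+\Theta^*\succ0$ gives an invariant subspace of dimension $p$ that meets $V_-$ only at zero. That subspace must be $V_+$, which proves uniqueness.

Symmetry and reality follow from uniqueness by transposing and conjugating (9). Finally, the Riesz projection onto $V_+$ is analytic in $z$, and hence so is $\Theta(z)$. ∎

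**Lemma 10** *For real $\gamma>0$ and $\Sigma_0\in\mathcal C_p(\nu)$, we have $\langle W,I-\Sigma_0\Theta(\gamma)\rangle\le15\nu\gamma/8$.*

**Proof** Here $\Theta=\Theta(\gamma)$ is real, symmetric and positive definite. Multiply (9) by $\Theta^{-1}$, and separately by $\Sigma_0$, and take traces:

$$2\,\mathrm{tr}W=\gamma\big[\mathrm{tr}(D\Theta)-\mathrm{tr}(D\Theta^{-1})\big]\le\gamma\,\mathrm{tr}(D\Theta),$$

$$2\langle W,\Sigma_0\Theta\rangle=\gamma\big[\mathrm{tr}(\Sigma_0\Theta D\Theta)-\mathrm{tr}(\Sigma_0D)\big]\ge\gamma\big[\nu^{-1}\mathrm{tr}(D\Theta^2)-\nu\,\mathrm{tr}D\big].$$

Subtracting and using $\Theta-\Theta^2/\nu\preceq(\nu/4)I$ gives $2\langle W,I-\Sigma_0\Theta\rangle\le(5\nu\gamma/4)\,\mathrm{tr}D$. ∎

We need $\gamma$ to be small, but the $\ell_1$ norm of $\Theta(z)$ is easy to control only for large $z$.

**Lemma 11** *If $\mathrm{Re}\,z>0$ and $|z|\ge8$, then $\|\Theta(z)-I\|_{\ell_1}\le1/4$.*

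**Proof** With $\Theta=I+Y$, equation (9) reads

$$DY+YD=z^{-1}(W+W'+WY+YW')-YDY.\tag{10}$$

Put $[A]=\max_jD_j^{-1}\sum_i|A_{ij}|$. Equip the complex symmetric matrices with the norm

$$\|Y\|_D=[DY+YD]=\max_jD_j^{-1}\sum_i(D_i+D_j)|Y_{ij}|.$$

Then $\|Y\|_{\ell_1}\le\|Y\|_D$ and $[DY]\le\|Y\|_D$. The definition of $D$ gives

$$[W+W']\le1,\qquad[WY]\le[DY],\qquad[YW']\le\|Y\|_{\ell_1},\qquad[Y_1DY_2]\le\|Y_1\|_{\ell_1}[DY_2].$$

Let $\Phi(Y)$ be the right side of (10) with its $(i,j)$ entry divided by $D_i+D_j$. The map $\Phi$ preserves symmetry. On the ball $\|Y\|_D\le1/4$ it satisfies

$$\|\Phi(Y)\|_D\le\tfrac18\big(1+\tfrac12\big)+\tfrac1{16}=\tfrac14,$$

and its Lipschitz constant is at most $\frac28+\frac24<1$. It therefore has a fixed point $Y$ in this ball. Since $Y$ is symmetric, $\|Y\|_{\ell_2}\le\|Y\|_{\ell_1}\le1/4$. So $I+Y$ has positive definite Hermitian part, and it equals $\Theta(z)$ by Lemma 9. ∎

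For $0<\gamma\le1$ put $m=\lceil13\gamma^{-1}\log(2112/\gamma^2)\rceil$ and $\tau_1=2^{m+1}$. Let $\mathcal K$ be the set of real symmetric matrices with eigenvalues in $[\gamma/64,\,31/\gamma]$ and $\ell_1$ norm at most $\tau_1$. This set is compact and convex, and it does not depend on $W$.

**Lemma 12** *There is an $\Omega\in\mathcal K$ with $\|\Omega-\Theta(\gamma)\|_{\ell_2}\le\gamma/64$.*

**Proof** For $|w|<1$ write

$$F(w)=\Theta\Big(24\,\frac{1-w}{1+w}\Big)=\sum_{k\ge0}F_kw^k.$$

The coefficients $F_k$ are real and symmetric by Lemma 9. For $|w|\le1/2$ the argument of $\Theta$ has modulus at least $8$. Lemma 11 and Cauchy's estimate give $\|F_k\|_{\ell_1}\le\frac54\,2^k$.

We use two classical facts about an analytic function $f(w)=\sum f_kw^k$ with positive real part on the unit disc and real $f_0$ (see Duren, 1983). Carathéodory's inequality states that $|f_k|\le2f_0$. Harnack's inequality states that

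$$f_0\,\frac{1-|w|}{1+|w|}\le\mathrm{Re}f(w)\le f_0\,\frac{1+|w|}{1-|w|}.$$

Apply them to $f=v'Fv$ for real unit vectors $v$, where $f_0\in[3/4,5/4]$ by Lemma 11. The first gives $\|F_k\|_{\ell_2}\le5/2$. The second, at $w=(24-\gamma)/(24+\gamma)$, shows that the eigenvalues of $\Theta(\gamma)=F(w)$ lie in $[\gamma/32,\,30/\gamma]$.

For this $w$ set $\Omega=\sum_{k<m}F_kw^k$. Then $\|\Omega\|_{\ell_1}\le\tau_1$. Since $1-w\ge\gamma/13$,

$$\|\Omega-\Theta(\gamma)\|_{\ell_2}\le\frac52\cdot\frac{w^m}{1-w}\le\frac{33}\gamma\,e^{-\gamma m/13}\le\frac\gamma{64}.$$

The eigenvalue bounds required by $\mathcal K$ follow. ∎

By Lemmas 10 and 12, for every $W$ with $|W|_1\le1$ there is an $\Omega\in\mathcal K$ such that

$$\langle W,I-\Sigma_0\Omega\rangle\le15\nu\gamma/8+\nu\gamma/64\le2\nu\gamma.$$

The minimax theorem now provides a single $\Omega\in\mathcal K$ with $\|\Sigma_0\Omega-I\|_{\max}\le2\nu\gamma$.

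It remains to reduce the degree without losing positive definiteness. This step is an additive spectral sparsification, in the spirit of Bansal, Svensson and Trevisan (2019). We use Theorem 1.4 of Kyng, Luh and Song (2020), which builds on Marcus, Spielman and Srivastava (2015). It states that for independent, finitely supported random variables $\xi_e$ and vectors $u_e$, there are values $x_e$ in the supports of the $\xi_e$ with

$$\Big\|\sum_e(x_e-\mathbb E\xi_e)u_eu_e'\Big\|_{\ell_2}\le4\,\Big\|\sum_e\mathrm{Var}(\xi_e)(u_eu_e')^2\Big\|_{\ell_2}^{1/2}.\tag{11}$$

Let $\theta=2^{-20}\gamma^2/\tau_1$. For each pair $e=(i,j)$ with $i<j$ and $0<|\Omega_{ij}|<\theta$, take $u_e=e_i+\mathrm{sign}(\Omega_{ij})e_j$, and let $\xi_e\in\{0,\theta\}$ have mean $|\Omega_{ij}|$. Then

$$\mathrm{Var}(\xi_e)\le\theta|\Omega_{ij}|,\qquad(u_eu_e')^2=2u_eu_e',\qquad\Big\|\sum_e|\Omega_{ij}|u_eu_e'\Big\|_{\ell_2}\le2\tau_1.$$

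So the matrix $\Delta$ on the left side of (11) satisfies $\|\Delta\|_{\ell_2}\le8\sqrt{\theta\tau_1}=\gamma/128$.

Every nonzero off-diagonal entry of $\Omega+\Delta$ has magnitude at least $\theta$. In passing from $\Omega$ to $\Omega+\Delta$, the absolute off-diagonal sum of column $j$ changes by exactly $\Delta_{jj}$, as does the diagonal entry. Hence

$$\|\Omega+\Delta\|_{\ell_1}\le2\tau_1,\qquad\deg(\Omega+\Delta)\le1+2\tau_1/\theta.$$

The eigenvalues of $\Omega+\Delta$ lie in $[\gamma/128,\,32/\gamma]$, and its residual is at most $3\nu\gamma$. Taking $\gamma=\eta/(3\nu)$ completes the proof. ∎

### 5.4 Proof of Theorem 5

For the lower bound take $T+1=\lfloor a^2/(6\eta)\rfloor$ and $p=(T+1)2^T$. Lemma 8 involves only $\bar\eta$, so (8) applies. It gives $|\Omega|_1/p\ge a2^{T/2}/(2(T+1))$, which exceeds $e^{c/\eta}$ for small $\eta$.

For the upper bound we use the population $\ell_1$ penalized likelihood (Yuan and Lin, 2007), with the diagonal also penalized. The penalty is chosen by an energy increment argument of the kind used in regularity lemmas (Frieze and Kannan, 1999). Let

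$$V(\mu)=\min_{\Omega\succ0}\big\{\mathrm{tr}(\Sigma_0\Omega)-\log\det\Omega+\mu|\Omega|_1\big\},$$

with minimizer $\Omega_\mu$. Evaluating the objective for $\mu/2$ at $\Omega_\mu$ gives $V(\mu)-V(\mu/2)\ge\mu|\Omega_\mu|_1/2$. Also $V(1)\le p(\nu+1)$, and $V(\mu)\ge V(0)\ge p(1-\log\nu)$.

Summing over $\mu=2^{-k}$ for $0\le k<\lceil4\nu/\eta\rceil$ yields $\sum\mu|\Omega_\mu|_1\le4\nu p$. So some $\mu\ge2^{-4\nu/\eta}$ satisfies $\mu|\Omega_\mu|_1\le\eta p$.

The optimality condition is $\Sigma_0-\Omega_\mu^{-1}=-\mu U$ for some $U$ with $\|U\|_{\max}\le1$. Multiplying by $\Omega_\mu$, as in the derivation of CLIME, gives $\Sigma_0\Omega_\mu-I=-\mu U\Omega_\mu$. Therefore $\bar\eta(\Omega_\mu)\le\mu|\Omega_\mu|_1/p\le\eta$, and $|\Omega_\mu|_1/p\le\eta/\mu\le2^{4\nu/\eta}$. ∎

### 5.5 Proof of Theorem 6

*Upper bounds.* By (2) and Proposition 1,

$$\rho(\delta)\le\inf_{\eta>0}\Big(\eta+\frac{\nu\delta}{2\eta}\Big)=\sqrt{2\nu\delta}.$$

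For the symmetric case let $\ell=\log(1/\delta)$ and $\eta=2C\ell^{-1}\log\ell$, where $C\ge1$ is the constant of Theorem 3. For small $\delta$, that theorem provides a symmetric $\eta$-inverse with $\ell_1$ norm at most $e^{\ell/2}$. Then (2) gives $\rho^{\rm s}(\delta)\le\eta+2\sqrt\delta$.

*Lower bound for $\rho^{\rm s}$.* Take $T=\lceil2\log_2(1/\delta)\rceil$, let $\Sigma_0$ be given by (3), and let

$$\Sigma_1=\Sigma_0-aP_T\otimes H_T=Q\big(I+(B-aP_T)\otimes H_0\big)Q'.$$

Then $\Sigma_1\in\mathcal C(\nu)$ and $\|\Sigma_1-\Sigma_0\|_{\max}\le\delta$. So the input $S=\Sigma_0$ is compatible with both matrices.

Suppose that a symmetric $\Omega$ is an $\eta$-inverse of both, with $\eta=a^2/(6(T+1))$. The entries of $(\Sigma_0-\Sigma_1)\Omega$ are then at most $2\eta$ in magnitude. Taking the trace of the last diagonal block gives $a|\mathrm{tr}(H_T\Omega_{[T]})|\le2\eta N$. By Lemma 8 this forces $\eta\ge a^2/4$, a contradiction. Hence $\rho^{\rm s}(\delta)\ge a^2/(6(T+1))$.

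*Lower bound for $\rho$.* Let $\delta\le a^2$, $b=\sqrt\delta$ and $k=\lfloor a^2/\delta\rfloor$. Define

$$\Sigma_\pm=\begin{pmatrix}1&(b\pm\delta)\mathbf 1'\\(b\pm\delta)\mathbf 1&I_k\end{pmatrix},\qquad S=\frac{\Sigma_++\Sigma_-}2.$$

Both $\Sigma_\pm$ have eigenvalues in $[1-2a,1+2a]$ and lie within $\delta$ of $S$. Suppose $M$ is an $\eta$-inverse of both, and hence of $S$. Let $(x_0,x)$ be its first column and $s=\mathbf 1'x$.

Comparing the first rows of $\Sigma_\pm M$ gives $\delta|s|\le\eta$. From $SM$ we obtain $|x_0+bs-1|\le\eta$ and $|kbx_0+s|\le k\eta$. Eliminating $x_0$,

$$|s(1-kb^2)+kb|\le2k\eta.$$

Thus $|s|\ge k(b-2\eta)$. Since $a^2/2\le\delta k\le a^2$, it follows that $\eta\ge\delta kb/(1+2\delta k)\ge a^2\sqrt\delta/4$. ∎

### 5.6 Proof of Theorem 7

Comparison with $M=0$ in (1) shows that both minimizers have $\ell_1$ norm at most $1/\delta_n\le\sqrt n$. The rest of part (i) follows from (4) and Theorem 6, because $n^{-1/2}\le\delta_n\le C_0n^{-1/4}$.

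For part (ii), let $T$ be the smallest integer with $a2^{T/2}/2>n^A$. Then $T+1\le CA\log n$, and $(T+1)2^T\le n^{2A+1}$ for large $n$. Theorem 2 gives the first claim.

We turn to Yuan's estimate with tuning parameter $t\ge n^{-1/2}$. For each $i$, let $\hat\theta$ minimize $\|\beta\|_{\ell_1}$ subject to $\|S_{-i,i}-S_{-i,-i}\beta\|_{\ell_\infty}\le t$. Let

$$v(\beta)=S_{ii}-2\beta'S_{-i,i}+\beta'S_{-i,-i}\beta$$

be the empirical residual variance. The $i$th column of the preliminary estimate $\tilde\Omega$ is $(1,-\hat\theta)/v(\hat\theta)$, with its first entry placed on the diagonal. The final estimate $\hat\Omega$ is a symmetric matrix closest to $\tilde\Omega$ in $\ell_1$ norm. Comparison with the zero matrix gives $\|\hat\Omega\|_{\ell_1}\le2\|\tilde\Omega\|_{\ell_1}$.

On the event (4), and for large $n$, all $S_{jj}$ lie in $[1/(2\nu),2\nu]$. A minimizer of $v(\beta)/2+t\|\beta\|_{\ell_1}$ is feasible and has $\ell_1$ norm at most $S_{ii}/(2t)$. Hence $\|\hat\theta\|_{\ell_1}\le\nu/t$.

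If $\hat\theta=0$, then $v(\hat\theta)\ge1/(2\nu)$. Otherwise some constraint is active, and the Cauchy–Schwarz inequality gives $t^2\le2\nu\,v(\hat\theta)$. In both cases $v(\hat\theta)\ge1/(2\nu n)$. Therefore

$$\|\hat\Omega\|_{\ell_1}\le4\nu n(1+\nu\sqrt n)\le n^A$$

for large $n$, and the first claim applies. ∎
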